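\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}

\title{\bf Stable Generalized Nash Equilibrium Problems with Private Linear Constraints by a Distributed Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study generalized Nash equilibrium seeking over a connected undirected graph. Each player only estimates the actions of the others, and has linear coupling constraints that the others need not share or know. We give a single-loop algorithm with closed-form updates. With suitable constant parameters, it converges linearly whenever the pseudo-gradient has a bounded Lipschitz Jacobian and the game is stable. Stability means that equilibria depend Lipschitz continuously on linear perturbations of the costs, uniformly in the right-hand sides of the constraints. Neither monotonicity nor weak coupling is required. A linear-quadratic game is stable exactly when it has at most one equilibrium for all linear terms and right-hand sides. A two-loop variant converges for smooth games under a cohypomonotonicity condition with arbitrary modulus. Throughout, an equilibrium is assumed to exist, the equality constraints satisfy a rank condition, and a constraint shared by several players carries a common multiplier. Our theorem covers the setting of Salehisadaghiani and Pavel, whose algorithm, as we show, can fail in that setting.
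\end{abstract}

\section{Introduction}

Generalized Nash equilibrium (GNE) problems describe selfish agents whose feasible choices, as well as their costs, depend on what the others do. They arise in markets, in resource allocation and in communication networks \cite{survey}. On a large network a player cannot observe all actions, and has to estimate them from the messages of its neighbors.

Salehisadaghiani and Pavel \cite{source} posed this problem with \emph{private} coupling constraints: every player has its own linear system, which involves the actions of the others but neither binds them nor is known to them. Their convergence theorem, for an inexact alternating direction method of multipliers (ADMM), assumes a structural condition on the constraint matrices and cocoercivity of the pseudo-gradient extended to the estimates. We check in Section~V that their hypotheses remove all strategic coupling, and that the algorithm can fail even so. Our aim is a convergence theorem for private constraints that do couple the players.

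\emph{\textbf{Related Works.}} Later work with estimated actions has concentrated on shared constraints and strongly monotone games. Affine constraints are treated by operator splitting in \cite{pavel}, by proximal-point methods in \cite{bianchi}, and by an inexact ADMM with a coordinator in \cite{jia}. Nonlinear shared constraints are treated in \cite{tlb}. Without coupling constraints, \cite{tn} covers merely monotone games, and \cite{gadjov} covers inverse Lipschitz games whose lack of monotonicity is suitably bounded.

Private constraints lead to a quasi-variational inequality. The contraction theory of Nesterov and Scrimali \cite{ns} requires strong monotonicity, and requires the feasible set to move more slowly than the inverse condition number. See \cite{wachsmuth} for sharpness and \cite{jardim} for a recent decomposition method. Non-shared constraints are also treated by merit-function and interior-point methods \cite{dreves}, by sequential complementarity problems \cite{diao}, and by primal-dual schemes \cite{zhu,kim}. These methods have access to the actions that enter each cost and constraint.

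Several of our tools are borrowed. Minimizing the residual of the Karush--Kuhn--Tucker (KKT) system is classical; see \cite{dreves}. The closest precedent for our descent step is \cite{alcantara}, where projections onto a nonconvex complementarity set are shown to solve P-matrix linear complementarity problems. Our one-step estimate is a hidden-convexity argument of the kind used in \cite{hidden}. The outer updates come from the method of multipliers \cite{rockafellar} and from relaxed proximal iterations for cohypomonotone operators \cite{cp}. Our notion of stability is a global relative of strong regularity \cite{robinson}. Without constraints it is the inverse Lipschitz property used in \cite{gadjov}.

\emph{\textbf{Contributions.}} We allow vector actions and any mixture of private, shared and local linear constraints. We assume that an equilibrium exists, with common multipliers on shared constraints, and that the equalities satisfy a rank condition. The inequalities need no constraint qualification. For suitably chosen parameters, Theorem~\ref{main} gives the following.
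\begin{itemize}
\item A single-loop algorithm converges linearly in \emph{every} stable game whose pseudo-gradient has a bounded Lipschitz Jacobian. For linear-quadratic games, uniqueness of the equilibrium for all linear terms and right-hand sides is enough. Such games can be non-monotone and arbitrarily strongly coupled.
\item Under the same smoothness, a two-loop variant converges if the KKT map satisfies the cocoercivity inequality with a \emph{negative} constant of any size. The equilibrium need not be unique.
\item Under an angle condition, differentiability of the pseudo-gradient can be dropped. This case contains the setting of \cite{source}, and all strongly monotone Lipschitz games with shared and local linear constraints.
\end{itemize}
To our knowledge, the first two statements are new for players who only estimate each other's actions, even when all coupling constraints are shared.

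Section~II states the problem and the assumptions. Section~III derives the algorithms, and Section~IV proves their convergence. Section~V gives examples, and Section~VI concludes.

\section{Problem Statement}

Let $V=\{1,\dots,N\}$, $N\ge2$, be the set of players. Norms are Euclidean or spectral unless marked otherwise. The game has the following data:
\begin{itemize}
\item $x_i\in\R^{n_i}$: the action of player $i$, with $x=(x_i,x_{-i})\in\R^n$;
\item $J_i:\R^n\to\R$: the cost of player $i$, convex and differentiable in $x_i$;
\item $F(x)=(\nabla_iJ_i(x))_{i\in V}$: the pseudo-gradient;
\item $a_r^Tx=b_r$ for $r\in\cE$ and $a_r^Tx\le b_r$ for $r\in\cI$: the $m$ constraint rows, which include any bounds on the actions;
\item $O_r\subseteq V$: the nonempty set of players bound by row $r$.
\end{itemize}
Row $r$ is \emph{private} if $O_r$ is a singleton. Let $\mathcal X_i(x_{-i})$ be the set of $x_i$ for which $x$ satisfies all rows with $i\in O_r$. Let $d_r$ be the vector $a_r$ with the blocks of the players outside $O_r$ set to zero. The matrices $A,D\in\R^{m\times n}$ have rows $a_r^T$ and $d_r^T$.

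\begin{definition}
A point $x$ is a GNE if each $x_i$ minimizes $J_i(\cdot,x_{-i})$ over $\mathcal X_i(x_{-i})$. It is a variational GNE (v-GNE) if it satisfies all rows and, for some $\lambda\in\R^m$,
\begin{equation}\label{kkt}
F(x)+D^T\lambda=0,\qquad \lambda_r\ge0,\quad \lambda_r(a_r^Tx-b_r)=0\quad(r\in\cI).
\end{equation}
\end{definition}

By convexity, a v-GNE is a GNE. If all rows are private, the two notions coincide, because linearly constrained minimizers always have multipliers. If every row binds all the players it involves, as with shared and local constraints, then $D=A$ and we recover the usual variational equilibrium. The difficulty of private constraints is that $D\ne A$.

Each row is stored by one of the players it binds, and $\cR_i$ denotes the set of rows stored by player $i$. Players communicate over an undirected graph $G_C$, in which player $i$ has the set of neighbors $N_i$.

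\begin{assumption}\label{graph}
$G_C$ is connected. We write $\ell_2>0$ for the second smallest eigenvalue of its Laplacian.
\end{assumption}

\begin{assumption}\label{exist}
A v-GNE exists, and the vectors $d_r$, $r\in\cE$, are linearly independent.
\end{assumption}

When $D=A$, the rank condition is met by deleting redundant equations. Our remaining assumption concerns costs and constraints jointly.

\begin{definition}
A pair $(v,w)\in\R^n\times\R^m$ is \emph{admissible} if $a_r^Tv=0$ for $r\in\cE$ and $w_r\,a_r^Tv\ge0$ for $r\in\cI$. A map $H:\R^n\to\R^n$ is \emph{$c$-stable}, where $c>0$, if
\[
\|H(x+v)-H(x)+D^Tw\|\ge c\|v\|
\]
for all $x$ and all admissible $(v,w)$. The game is \emph{stable} if $F$ is $c$-stable for some $c$.
\end{definition}

This is exactly a well-posedness property. Let $\mathcal G(p,b)$ be the game with costs $J_i-p_i^Tx_i$ and right-hand side $b$.

\begin{proposition}\label{meaning}
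\emph{(a)} $F$ is $c$-stable if and only if, for all $p,p',b$, any v-GNEs $x$ of $\mathcal G(p,b)$ and $x'$ of $\mathcal G(p',b)$ satisfy $\|x-x'\|\le\|p-p'\|/c$.

\emph{(b)} If $F$ is affine, the game is stable if and only if every $\mathcal G(p,b)$ has at most one v-GNE.
\end{proposition}

\begin{proof}
(a) Let $\lambda,\lambda'$ be multipliers of $x,x'$. For $r\in\cI$,
\[
(\lambda_r-\lambda_r')\,a_r^T(x-x')=\lambda_r(b_r-a_r^Tx')+\lambda_r'(b_r-a_r^Tx)\ge0 .
\]
So $(v,w)=(x-x',\lambda-\lambda')$ is admissible, and $p-p'=F(x)-F(x')+D^Tw$. Conversely, every $x'$ and every admissible $(v,w)$ arise in this way. Indeed, take $x=x'+v$, $b_r=\max\{a_r^Tx,a_r^Tx'\}$, $\lambda=\max\{w,0\}$ and $\lambda'=\max\{-w,0\}$, and put $p=F(x)+D^T\lambda$, $p'=F(x')+D^T\lambda'$.

(b) Stability gives uniqueness by (a). Let $M$ be the Jacobian of $F$. The set of all $(v,Mv+D^Tw)$ with $(v,w)$ admissible is a finite union of polyhedral cones, hence closed. If the game is not stable, this set therefore contains a point $(v,0)$ with $\|v\|=1$. The construction in (a) then gives two v-GNEs of one game.
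\end{proof}

We call a map \emph{smooth} if it is differentiable with a bounded, Lipschitz Jacobian.

\begin{assumption}\label{split}
$F=H-G$, where $H$ is smooth and $c$-stable, $G$ is $\omega$-Lipschitz, and $\omega\le c$. Player $i$ knows the blocks $H_i$ and $G_i$.
\end{assumption}

We write $L_0$ and $L_1$ for Lipschitz constants of $H$ and of its Jacobian $H'$, and put $q=\omega/c$. In the main cases, each player obtains $H_i$ and $G_i$ directly from its own cost.

\begin{proposition}\label{cases}
Assumption~\ref{split} holds in each of the following cases. The inequalities are required for all $x$ and all admissible $(v,w)$, except that \eqref{angleF} is required for all $x$ and $v$.
\begin{enumerate}
\item[(i)] $F$ is smooth and the game is stable. Here $q=0$.
\item[(ii)] $F$ is smooth and, for some $\rho>0$, the vector $p=F(x+v)-F(x)+D^Tw$ satisfies $p^Tv\ge-\rho\|p\|^2$. Here $q=1$.
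\item[(iii)] There are $s\in[0,1)$, $\sigma>0$ and $\mu\ge0$ with $s^2\le4\sigma\mu$ such that $v^TD^Tw\ge-s\|v\|\|D^Tw\|$ and
\begin{equation}\label{angleF}
v^T(F(x+v)-F(x))\ge\sigma\|F(x+v)-F(x)\|^2+\mu\|v\|^2 .
\end{equation}
Here $H$ is linear, and $q<1$ if $s^2<4\sigma\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), take $H=F$ and $G=0$. In (ii), take $c=1/(2\rho)$, $G(x)=cx$ and $H=F+G$. Then $\|p+cv\|^2=\|p\|^2+2c\,p^Tv+c^2\|v\|^2\ge c^2\|v\|^2$.

In (iii), take $H(x)=x/(2\sigma)$ and $G=H-F$. Minimizing over $\|D^Tw\|$ in the expansion of $\|v/(2\sigma)+D^Tw\|^2$ gives $c=\sqrt{1-s^2}/(2\sigma)$. Expanding $\|G(x+v)-G(x)\|^2$ and using \eqref{angleF} gives $\omega=\sqrt{1-4\sigma\mu}/(2\sigma)$.
\end{proof}

If $D=A$, then $v^TD^Tw\ge0$ for admissible pairs. In that case (ii) contains every smooth monotone game, and (iii) holds with $s=0$ for every cocoercive $F$.

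If $F$ is $\mu_F$-strongly monotone and $L_F$-Lipschitz, then \eqref{angleF} holds with $\sigma=\mu_F/(2L_F^2)$ and $\mu=\mu_F/2$, so $q<1$ when $s<\mu_F/L_F$. For a polyhedron translated by $Mx$ we have $A=D(I-M)$, and one can take $s=\|M\|$. This recovers the condition of \cite{ns} for such sets.

Strong monotonicity alone does not imply stability. For example, let $F(x)=(x_1+x_2,\,x_2-x_1)$, and give player 1 the private constraint $x_1=x_2$. Every feasible point is a GNE, and no GNE remains after a perturbation with $p_2\neq0$.

\section{Distributed Inexact Method of Multipliers}

Fix $R>0$. We encode complementarity by the planar curves
\[
C_r=\big((-\infty,0]\times\{0\}\big)\cup\big(\{0\}\times[0,R]\big)\cup\big([0,\infty)\times\{R\}\big)\quad(r\in\cI),\qquad C_r=\{0\}\times\R\quad(r\in\cE).
\]
We write $(y,\lambda)\in C$ if $(y_r,\lambda_r)\in C_r$ for all $r$. Let $P$ be the diagonal matrix with $P_{rr}=1$ on $\cI$ and $P_{rr}=0$ on $\cE$. For $\varepsilon\in[0,1]$ and data $(z,\beta)\in\R^n\times\R^m$, consider the system
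\begin{equation}\label{sys}
H(x)+D^T\lambda=z,\qquad Ax-y-\varepsilon P\lambda=\beta,\qquad (y,\lambda)\in C .
\end{equation}
We use it with $\beta=b-\varepsilon\nu$, where $\nu$ estimates $P\lambda$ and $z$ estimates $G(x)$. For $\varepsilon>0$ and $r\in\cI$, it then says that $\lambda_r$ is $\nu_r+(a_r^Tx-b_r)/\varepsilon$ clipped to $[0,R]$. This is the method of multipliers with penalty $1/\varepsilon$. The players do not solve \eqref{sys} exactly, but take a projected gradient step on a distributed version of its residual.

Player $i$ keeps the following variables:
\begin{itemize}
\item $x^i\in\R^n$: its estimate of all actions, whose block $x^i_i$ is its own action;
\item $u^i\in\R^n$: a consensus multiplier;
\item $z_i\in\R^{n_i}$: its block of $z$;
\item $y_r,\lambda_r,\nu_r\in\R$ for $r\in\cR_i$.
\end{itemize}
Let $E_i:\R^{n_i}\to\R^n$ be the embedding of block $i$, and put $\varepsilon_r=\varepsilon P_{rr}$. The algorithm uses a consensus gain $\theta$ and step sizes $\alpha$ and $\eta$.

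\medskip\noindent
1- \textbf{\emph{Initialization Step:}} All variables are set to zero.

\medskip\noindent
2- \textbf{\emph{Communication Step:}} Neighbors exchange $(x^i,u^i)$. Player $i$ computes
\begin{equation}\label{res}
\begin{aligned}
f^i&=\theta\sum_{j\in N_i}(x^i-x^j),\\
g^i&=E_i\big(H_i(x^i)-z_i\big)+\sum_{r\in\cR_i}\lambda_rd_r+\sum_{j\in N_i}(u^i-u^j),\\
h_r&=a_r^Tx^i-b_r-y_r-\varepsilon_r(\lambda_r-\nu_r)\qquad(r\in\cR_i).
\end{aligned}
\end{equation}
Neighbors then exchange $(f^i,g^i)$.

\medskip\noindent
3- \textbf{\emph{Action Update Step:}} Player $i$ sets
\begin{equation}\label{desc}
\begin{aligned}
x^i&\leftarrow x^i-\alpha\Big(\theta\sum_{j\in N_i}(f^i-f^j)+H_i'(x^i)^TE_i^Tg^i+\sum_{r\in\cR_i}h_ra_r\Big),\\
u^i&\leftarrow u^i-\alpha\sum_{j\in N_i}(g^i-g^j),\\
(y_r,\lambda_r)&\leftarrow T_{C_r}\big(y_r+\alpha h_r,\ \lambda_r-\alpha(d_r^Tg^i-\varepsilon_rh_r)\big)\qquad(r\in\cR_i).
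\end{aligned}
\end{equation}
Here $T_Y$ returns a nearest point of the set $Y$, with ties broken arbitrarily. For $C_r$ this is a comparison of at most three explicit points.

\medskip\noindent
4- \textbf{\emph{Multiplier Update Step:}} With $\Pi$ denoting coordinatewise clipping to $[-R,R]$, player $i$ sets
\begin{equation}\label{outer}
z_i\leftarrow(1-\eta)z_i+\eta\,\Pi G_i(x^i),\qquad \nu_r\leftarrow(1-\eta)\nu_r+\eta P_{rr}\lambda_r\quad(r\in\cR_i).
\end{equation}

\medskip\noindent
\textbf{Algorithm 1.} Initialize. At each iteration, perform the communication step, and then apply \eqref{desc} and \eqref{outer} simultaneously, with the old values on all right-hand sides. Let $x^i(k)$ be the estimate after $k$ iterations.

\medskip
Only four vectors in $\R^n$ are sent per neighbor and iteration. No row, right-hand side or multiplier $\lambda_r$ is transmitted. If $H=F$, player $i$ uses one product with second derivatives of its own cost. In case (iii) of Proposition~\ref{cases} it uses only its partial gradient.

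For the limiting case $q=1$ we use a two-loop variant. Let $X^i\subseteq\R^n$ be the polyhedron defined by the rows in $\cR_i$.

\medskip\noindent
\textbf{Algorithm 2.} Set $z(0)=0$, and keep $\nu=0$. For $k=0,1,\dots$:
\begin{enumerate}
\item Reset all $x^i,u^i,y_r,\lambda_r$ to zero. With $z=z(k)$ and $\varepsilon=(k+1)^{-2}$, repeat the communication step and \eqref{desc} a total of $(k+1)^5$ times. Call the resulting estimates $x^i(k)$.
\item Set $\hat x^i=T_{X^i}(x^i(k))$. Perform $k+1$ rounds of $\hat x^i\leftarrow\hat x^i-\alpha\sum_{j\in N_i}(\hat x^i-\hat x^j)$.
\item Set $z_i(k+1)=\frac12z_i(k)+\frac12\Pi G_i(\hat x^i)$.
\end{enumerate}

\section{Convergence Proof}

Choose $R>0$ so large that, for some v-GNE $x^*$ with multiplier $\lambda^*$,
\begin{equation}\label{parR}
R\ge\|G(x^*)\|_\infty,\qquad R\ge\|P\lambda^*\|_\infty .
\end{equation}
Put $\bar\phi=\|H(0)\|+\|b\|+R(\sqrt n+\sqrt m)$, and choose $\theta$ and $\alpha>0$ with
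\begin{equation}\label{par}
\theta\ge\max\Big\{1,\frac{2L_1\bar\phi}{c\,\ell_2}\Big\},\qquad
\frac1\alpha\ge L_\Phi^2+L_1\bar\phi,\qquad
L_\Phi:=2\theta\max_i|N_i|+L_0+\|A\|+\|D\|+2 .
\end{equation}

\begin{theorem}\label{main}
Let Assumptions~\ref{graph}--\ref{split} hold, and let $R,\theta,\alpha$ satisfy \eqref{parR} and \eqref{par}.

\emph{(a)} If $q<1$, the v-GNE $x^*$ is unique. There is $\varepsilon_0\in(0,1]$, and for each $\varepsilon\in(0,\varepsilon_0]$ there is $\eta_0\in(0,1]$, such that for each $\eta\in(0,\eta_0]$ Algorithm~1 satisfies
\[
\|x^i(k)-x^*\|\le K_0\Big(1-\frac{\eta(1-q)}2\Big)^k\qquad\text{for all }i\in V,\ k\ge0,
\]
with a constant $K_0$.

\emph{(b)} For any $q\le1$, the sequences $x^i(k)$, $i\in V$, of Algorithm~2 converge to one and the same v-GNE.
\end{theorem}

With Propositions~\ref{meaning} and~\ref{cases}, part (a) has the following consequence.

\begin{corollary}\label{cor}
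Under Assumptions~\ref{graph} and~\ref{exist}, Algorithm~1 with $H=F$, $G=0$ and parameters as in Theorem~\ref{main} converges linearly in every stable game with smooth $F$. In particular, it does so if $F$ is affine and no $\mathcal G(p,b)$ has two v-GNEs.
\end{corollary}

We use Hoffman's bound \cite{hoffman}: the distance from a point to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the norm of its violation of the system. The constant depends only on the coefficient matrix.

Below, $K\ge1$ denotes a constant that may increase from line to line. It depends only on the game, the splitting $F=H-G$, the graph and $R$. In particular, it does not depend on $\varepsilon$, $\eta$ or $k$.

The proof of the theorem rests on two lemmas. The first shows that \eqref{sys} is well posed.

\begin{lemma}\label{solve}
In \eqref{sys}, let $H$ be any Lipschitz $c$-stable map, and let $0\le\varepsilon\le1$. Then a solution exists for all data $(z,\beta)$. If $\Delta$ denotes the difference between two solutions, or between their data, then
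\begin{align}
\|\Delta x\|&\le\|\Delta z\|/c+\chi\|\Delta\beta\|,\label{lipx}\\
\|\Delta y\|+\varepsilon\|\Delta\lambda\|&\le\chi\big(\|\Delta z\|+\|\Delta\beta\|\big).\label{lipy}
\end{align}
The constant $\chi$ depends only on the constraint rows $a_r,d_r$, their types, and upper bounds for $1/c$ and for the Lipschitz constant of $H$.
\end{lemma}

\begin{proof}
For $r\in\cI$ the curve $C_r$ is monotone, so there is a sign $\tau_r\in\{-1,1\}$ with $\tau_r\Delta y_r\ge0$ and $\tau_r\Delta\lambda_r\ge0$. Therefore
\begin{equation}\label{signs}
\tau_r(a_r^T\Delta x-\Delta\beta_r)=|\Delta y_r|+\varepsilon|\Delta\lambda_r|\ge0 .
\end{equation}
For $r\in\cE$ we have $a_r^T\Delta x=\Delta\beta_r$. Thus $(\Delta x,\Delta\lambda)$ violates the homogeneous system
\[
a_r^Tv=0\quad(r\in\cE),\qquad \tau_ra_r^Tv\ge0,\quad\tau_rw_r\ge0\quad(r\in\cI)
\]
by at most $\|\Delta\beta\|$. By Hoffman's bound it lies within $\chi_0\|\Delta\beta\|$ of a solution $(v,w)$, and one $\chi_0$ serves for all of the finitely many sign patterns. This pair is admissible. Let $x$ and $x+\Delta x$ be the first components of the two solutions of \eqref{sys}. Then
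\[
c\|v\|\le\|H(x+v)-H(x)+D^Tw\|\le\|\Delta z\|+(\operatorname{Lip}H+\|D\|)\chi_0\|\Delta\beta\| .
\]
This gives \eqref{lipx}. Then \eqref{signs} gives \eqref{lipy} for the rows in $\cI$. On $\cE$ we have $\Delta y_r=0$ and
\[
\sum_{r\in\cE}\Delta\lambda_rd_r=\Delta z-\big(H(x+\Delta x)-H(x)\big)-\sum_{r\in\cI}\Delta\lambda_rd_r .
\]
Multiplying by $\varepsilon\le1$ and using the rank condition completes \eqref{lipy}.

For existence, first let $\varepsilon>0$. The map $(y,\lambda)\mapsto y+\lambda$ is a homeomorphism from $C$ onto $\R^m$. By \eqref{lipx} and \eqref{lipy}, the map $(x,y,\lambda)\mapsto(z,\beta)$ is therefore a continuous injection of a copy of $\R^{n+m}$ into $\R^{n+m}$. Its image is open by invariance of domain. The image is also closed, since the same estimates show that preimages of Cauchy sequences are Cauchy. Hence the map is onto.

Finally, let $\varepsilon\downarrow0$ with the data fixed. The corresponding solutions solve the system for $\varepsilon=0$ with data $(z,\beta+\varepsilon P\lambda)$, and $P\lambda\in[0,R]^m$. So $x$ and $y$ stay bounded by the two estimates, and $\lambda$ stays bounded by the rank condition. Any cluster point solves the system for $\varepsilon=0$ with data $(z,\beta)$.
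\end{proof}

We next relate the local variables to \eqref{sys}. Collect $x^i,u^i,y_r,\lambda_r$ in a vector $\xi$, always with $(y,\lambda)\in C$. Collect the residuals \eqref{res} in $\Phi(\xi)=\Phi(\xi;z,\nu)$, and put $\phi=\|\Phi(\xi)\|$. Adding the Lipschitz constants of the terms in \eqref{res} shows that $\Phi$ is $L_\Phi$-Lipschitz in $\xi$. Moreover,
\begin{equation}\label{start}
\|\Phi(0;z,\nu)\|\le\bar\phi\qquad\text{for }z\in[-R,R]^n,\ \nu\in[0,R]^m .
\end{equation}
Define
\[
\bar x=\frac1N\sum_ix^i,\quad e^i=x^i-\bar x,\quad \bar g=\sum_ig^i,\quad \pi_r=h_r-a_r^Te^i\ \ (r\in\cR_i),\quad H^e(x)=\big(H_i(x+e^i)\big)_{i\in V}.
\]
The stacked vector $e=(e^i)_{i\in V}$ satisfies $\|e\|\le\phi/(\theta\ell_2)$, and so $\|\bar g\|+\|\pi\|\le K\phi$. The terms in $u$ cancel in the sum $\bar g$. Hence
\begin{equation}\label{avg}
H^e(\bar x)+D^T\lambda=z+\bar g,\qquad A\bar x-y-\varepsilon P\lambda=b-\varepsilon\nu+\pi .
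\end{equation}
Since $\|H^e(x)-H^{e'}(x)\|\le L_0\|e-e'\|$, we conclude that
\begin{equation}\label{near}
(\bar x,y,\lambda)\text{ solves \eqref{sys} for $H$, with data within $K\phi$ of }(z,\,b-\varepsilon\nu).
\end{equation}

The second lemma shows that the descent step contracts the residual, although neither $\|\Phi\|^2$ nor $C$ need be convex.

\begin{lemma}\label{descent}
There is $\kappa\ge1$, independent of $\varepsilon\in(0,1]$, $z$ and $\nu$, with the following property. If $\phi\le\bar\phi$ and $\xi^+$ is obtained from $\xi$ by \eqref{desc}, then
\[
\|\Phi(\xi^+;z,\nu)\|\le\gamma_\varepsilon\phi,\qquad \gamma_\varepsilon:=\Big(1+\frac{\alpha\varepsilon^2}{2\kappa^2}\Big)^{-1/2}<1 .
\]
\end{lemma}

\begin{proof}
We first construct, for each $t\in[0,1]$, a point $\tilde\xi$ with $(\tilde y,\tilde\lambda)\in C$ and
\begin{equation}\label{compare}
\Phi(\tilde\xi)=(1-t)\Phi(\xi),\qquad\|\tilde\xi-\xi\|\le\kappa t\phi/\varepsilon .
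\end{equation}
Put $\tilde e=(1-t)e$. By \eqref{par}, the Jacobian of $H^{\tilde e}-H$ has norm at most $L_1\|e\|\le c/2$. So $H^{\tilde e}$ is $(c/2)$-stable and $(L_0+c/2)$-Lipschitz. By Lemma~\ref{solve}, there are $\tilde x$ and $(\tilde y,\tilde\lambda)\in C$ with
\begin{equation}\label{avg2}
H^{\tilde e}(\tilde x)+D^T\tilde\lambda=z+(1-t)\bar g,\qquad A\tilde x-\tilde y-\varepsilon P\tilde\lambda=b-\varepsilon\nu+(1-t)\pi .
\end{equation}
By \eqref{avg}, $(\bar x,y,\lambda)$ solves the system for the same map $H^{\tilde e}$. Its data differ from those of \eqref{avg2} by $\big(t\bar g+H^{\tilde e}(\bar x)-H^e(\bar x),\,t\pi\big)$, which has norm at most $Kt\phi$. By Lemma~\ref{solve}, the two triples are within $Kt\phi/\varepsilon$ of each other.

Set $\tilde x^i=\tilde x+\tilde e^i$. The residuals $f$ and $h$ are then multiplied by $1-t$. The same holds for $g$ if $\Delta u=\tilde u-u$ solves
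\[
\sum_{j\in N_i}(\Delta u^i-\Delta u^j)=-tg^i-E_i\big(H_i(\tilde x^i)-H_i(x^i)\big)-\sum_{r\in\cR_i}(\tilde\lambda_r-\lambda_r)d_r\qquad(i\in V).
\]
By \eqref{avg} and \eqref{avg2}, the right-hand sides sum to zero. Their stacked norm is at most $Kt\phi/\varepsilon$. Since $G_C$ is connected, there is a solution whose norm is at most $1/\ell_2$ times this. This proves \eqref{compare}.

Now the step \eqref{desc} minimizes, over all $\xi'$ with $(y',\lambda')\in C$, the function
\[
U(\xi')=\phi^2+2\Phi(\xi)^T\Phi'(\xi)(\xi'-\xi)+\|\xi'-\xi\|^2/\alpha .
\]
The only nonlinear terms of $\Phi$ are the $H_i(x^i)$. So $\Phi(\xi')-\Phi(\xi)-\Phi'(\xi)(\xi'-\xi)$ has norm at most $\frac12L_1\|\xi'-\xi\|^2$. Insert this in the identity
\[
\|\Phi(\xi')\|^2=\phi^2+2\Phi(\xi)^T\big(\Phi(\xi')-\Phi(\xi)\big)+\|\Phi(\xi')-\Phi(\xi)\|^2 .
\]
With \eqref{par} and $\phi\le\bar\phi$, we obtain
\[
\|\Phi(\xi')\|^2\le U(\xi')\le\|\Phi(\xi')\|^2+2\|\xi'-\xi\|^2/\alpha .
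\]
Consequently,
\[
\|\Phi(\xi^+)\|^2\le U(\xi^+)\le U(\tilde\xi)\le\Big((1-t)^2+\frac{2\kappa^2}{\alpha\varepsilon^2}\,t^2\Big)\phi^2 .
\]
The minimum of the bracket over $t\in[0,1]$ is $\gamma_\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Put $z^*=G(x^*)$ and $y^*=Ax^*-b$. By \eqref{parR}, $\Pi z^*=z^*$, and the polyhedron
\[
\Lambda=\{\lambda:\ H(x^*)+D^T\lambda=z^*,\ \ 0\le\lambda_r\le R\ (r\in\cI),\ \ \lambda_r=0\text{ if }y_r^*<0\}
\]
contains $\lambda^*$. Every $\lambda\in\Lambda$ satisfies $(y^*,\lambda)\in C$. In both algorithms, $z\in[-R,R]^n$ and $\nu=P\nu\in[0,R]^m$ at all times.

\emph{Part (a).} The map $F$ is $(c-\omega)$-stable, so $x^*$ is unique by Proposition~\ref{meaning}. We drop the iteration index, and mark the next iterate by $+$.

Suppose that $2\eta\le1-\gamma_\varepsilon$. If $\phi\le\bar\phi$, then Lemma~\ref{descent} gives
\begin{equation}\label{phistep}
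\phi^+\le\gamma_\varepsilon\phi+\|z^+-z\|+\varepsilon\|\nu^+-\nu\|\le(\gamma_\varepsilon+2\eta)\bar\phi\le\bar\phi .
\end{equation}
By \eqref{start}, it follows that $\phi\le\bar\phi$ at every iteration.

Define $\delta_z=\|z-z^*\|$, $\delta_\nu=\varepsilon\dist(\nu,P\Lambda)$ and $\Sigma=\delta_z+\delta_\nu+\phi$. Choose $\lambda^\circ\in\Lambda$ with $\varepsilon\|\nu-P\lambda^\circ\|=\delta_\nu$. The triple $(x^*,y^*,\lambda^\circ)$ solves \eqref{sys} with data $(z^*,b-\varepsilon P\lambda^\circ)$. By \eqref{near} and Lemma~\ref{solve},
\begin{equation}\label{err}
\|\bar x-x^*\|\le\delta_z/c+K(\delta_\nu+\phi),\qquad \|y-y^*\|+\varepsilon\|\lambda-\lambda^\circ\|\le K\Sigma .
\end{equation}

We also need a bound on the multipliers that does not deteriorate as $\varepsilon\to0$. We check how far $\lambda$ is from satisfying the conditions that define $\Lambda$. It satisfies the bounds $0\le\lambda_r\le R$ on $\cI$. By \eqref{near} and \eqref{err}, $\|H(x^*)+D^T\lambda-z^*\|\le K\Sigma$. If $y_r^*<0$ and $\lambda_r>0$, then $y_r\ge0$, and so
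\[
\lambda_r\le R\le R\,|y_r-y_r^*|/|y_r^*|\le K\Sigma .
\]
Hoffman's bound now gives
\begin{equation}\label{mult}
\dist(\lambda,\Lambda)\le K\Sigma .
\end{equation}

Next, $\|(G_i(x^i))_{i\in V}-G(\bar x)\|\le\omega\|e\|$. Hence \eqref{err} gives
\[
\|(\Pi G_i(x^i))_{i\in V}-z^*\|\le q\delta_z+K(\delta_\nu+\phi).
\]
It also gives $\varepsilon\|P\lambda-\nu\|\le\varepsilon\|\lambda-\lambda^\circ\|+\delta_\nu\le K\Sigma$. Insert these bounds and \eqref{mult} in \eqref{outer} and in the first inequality of \eqref{phistep}, and use the convexity of $\dist(\cdot,P\Lambda)$. For one constant $K$, which we now fix,
\begin{equation}\label{rec}
\begin{aligned}
\delta_z^+&\le(1-\eta)\delta_z+\eta\big(q\delta_z+K(\delta_\nu+\phi)\big),\\
\delta_\nu^+&\le(1-\eta)\delta_\nu+\eta\varepsilon K\Sigma,\\
\phi^+&\le\gamma_\varepsilon\phi+\eta K\Sigma .
\end{aligned}
\end{equation}
Set
\[
\zeta=\frac{1-q}{4K},\qquad\varepsilon_0=\frac{\zeta}{6K},\qquad\eta_0=\frac{(1-\gamma_\varepsilon)\zeta}{4K},\qquad W=\max\{\delta_z,\ \delta_\nu/\zeta,\ \phi/\zeta\}.
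\]
Then $2\eta_0\le1-\gamma_\varepsilon$, as required above, and $\Sigma\le3W$. For $\varepsilon\le\varepsilon_0$ and $\eta\le\eta_0$, the three lines of \eqref{rec} give
\[
\delta_z^+\le\Big(1-\frac{\eta(1-q)}2\Big)W,\qquad
\frac{\delta_\nu^+}\zeta\le\Big(1-\frac\eta2\Big)W,\qquad
\frac{\phi^+}\zeta\le\Big(\gamma_\varepsilon+\frac{3\eta K}\zeta\Big)W\le\Big(1-\frac\eta2\Big)W .
\]
Thus $W^+\le(1-\eta(1-q)/2)W$. By \eqref{err} and the bound on $e$, $\|x^i-x^*\|$ is at most a constant times $W$. This proves (a).

\emph{Part (b).} Let $S(z)$ be the $x$-component of a solution of \eqref{sys} with $\varepsilon=0$ and data $(z,b)$. By Lemma~\ref{solve}, $S$ is well defined and $(1/c)$-Lipschitz, and $S(z^*)=x^*$. Put
\[
Q=\frac1N\sum_iT_{X^i},\qquad\Psi=\Pi\circ G\circ Q\circ S .
\]
Since $\omega\le c$, the map $\Psi$ is nonexpansive, and it fixes $z^*$.

By \eqref{start} and Lemma~\ref{descent}, the residual at the end of the $k$th inner loop is at most $\phi_k:=\bar\phi\exp\big(-\alpha(k+1)/(8\kappa^2)\big)$. Move the term $\varepsilon P\lambda$ into the data in \eqref{near}, and apply \eqref{lipx} with $\varepsilon=0$. This gives
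\begin{equation}\label{track}
\|x^i(k)-S(z(k))\|\le K\big(\phi_k+(k+1)^{-2}\big).
\end{equation}
In particular, the $x^i(k)$ are bounded. Each averaging round preserves the mean of the $\hat x^i$ and, by \eqref{par}, multiplies their disagreement by at most $1-\alpha\ell_2\in[0,1)$. Hence
\[
z(k+1)=\tfrac12z(k)+\tfrac12\Psi(z(k))+o_k,\qquad\sum_k\|o_k\|<\infty .
\]
For every fixed point $z^\circ$ of $\Psi$, the parallelogram law and boundedness give
\[
\|z(k+1)-z^\circ\|^2\le\|z(k)-z^\circ\|^2-\tfrac14\|z(k)-\Psi(z(k))\|^2+K\|o_k\| .
\]
So $\|z(k)-z^\circ\|$ converges, and $z(k)-\Psi(z(k))\to0$. A cluster point $\bar z$ of $z(k)$ is therefore a fixed point, and taking $z^\circ=\bar z$ shows that $z(k)\to\bar z$. By \eqref{track}, $x^i(k)\to x:=S(\bar z)$ for all $i$.

It remains to show that $x$ is a v-GNE. We have
\[
\|\bar z-z^*\|\le\|G(Q(x))-z^*\|\le c\|Q(x)-x^*\|\le c\|x-x^*\|\le\|\bar z-z^*\| ,
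\]
so equality holds throughout. Projection onto a closed convex set moves any outside point strictly closer to every point of the set. The third equality therefore forces $x\in X^i$ for all $i$, so $x$ is feasible and $Q(x)=x$. The first then forces $\bar z=\Pi G(x)=G(x)$. System \eqref{sys} now reads $F(x)+D^T\lambda=0$ and $(Ax-b,\lambda)\in C$. Since $x$ is feasible, this implies \eqref{kkt}.
\end{proof}

\section{Examples}

\subsection*{A. The setting of Salehisadaghiani and Pavel}

In \cite{source}, actions are scalars in compact intervals $\Omega_i$, and player $i$ has a private system $A^ix=b^i$ with columns $A^i_j$. Assumption~1 there provides a matrix $B^i$ with $B^iA_i^i=A_i^i$ and $B^iA_j^i=0$ for $j\ne i$. Hence the system implies $A_i^ix_i=B^ib^i$. Assumption~3 there makes $\mathcal X_i(x_{-i})$ nonempty for all $x_{-i}$. So this set is a fixed singleton if $A_i^i\ne0$, and is $\Omega_i$ otherwise. Each player can thus write its constraints as bounds and at most one equation on its own action, which gives $D=A$.

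Assumption~4 there requires, for two families of estimates $x^i$ and $y^i$,
\[
\sum_i\big(\nabla_iJ_i(x^i)-\nabla_iJ_i(y^i)\big)(x_i^i-y_i^i)\ge\sigma_F\sum_i\big|\nabla_iJ_i(x^i)-\nabla_iJ_i(y^i)\big|^2 .
\]
Taking $x_i^i=y_i^i$ for all $i$ shows that $\nabla_iJ_i$ depends only on $x_i$. It is a $\sigma_F$-cocoercive function of $x_i$, and remains so when extended by constants beyond the ends of $\Omega_i$. The game is decoupled, and an equilibrium exists by compactness. Proposition~\ref{cases}(iii) holds with $s=\mu=0$, so Theorem~\ref{main}(b) covers every game in that setting.

A different algorithm is needed even there. Take $N=2$, $\Omega_i=[-2,2]$, $J_i=x_i^2/2$, and the private constraints $x_1=1$ and $x_2=0$. All assumptions of \cite{source} hold with $B^i=1$ and $\sigma_F=1$, and the only GNE is $(1,0)$.

Suppose that both estimates in Algorithm~1 of \cite{source} converged to $(1,0)$. We use the notation of that algorithm. Step~9 gives $U^i_{-i}(k)\to0$, and step~5 gives $U^1+U^2=0$. So both $U^i(k)$ tend to zero. The projection in step~7 is eventually inactive, and steps~7 and~8 then give $\lambda^1(k)\to-1$ and $\lambda^2(k)\to0$. By step~6, $W^1(k)$ is unbounded. But step~8 expresses $W^1(k)$ through convergent sequences, a contradiction. Thus Theorem~1 of \cite{source} fails on this game for every choice of parameters.

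\subsection*{B. A non-monotone game with strong private coupling}

Let $N\ge3$ be odd, let the actions be scalar, and read indices modulo $N$. Suppose that $F$ is smooth, that $F_i$ depends only on $x_i$ and $x_{i+1}$, and that
\[
\partial F_i/\partial x_i\ge\mu>0,\qquad\partial F_i/\partial x_{i+1}\ge0 .
\]
Give player $i$ any finite number of private rows $\pm(x_i+t_rx_{i+1})\le b_r$ with $t_r\ge0$. These include bounds on $x_i$, and capacity limits that are consumed in part by the next player. The graph $G_C$ need not contain this ring.

Such a game is stable, however large the coupling coefficients are. To see this, let $(v,w)$ be admissible and put $p=F(x+v)-F(x)+D^Tw$. Integration along the segment gives
\[
F_i(x+v)-F_i(x)=m_i(v_i+s_iv_{i+1}),\qquad m_i\ge\mu,\quad 0\le s_i\le\bar t,
\]
where $\bar t$ is a constant that also bounds all $t_r$.

If $(D^Tw)_i>0$, then $v_i+s_iv_{i+1}\le|p_i|/\mu$, while admissibility gives a row $r$ of player $i$ with $v_i+t_rv_{i+1}\ge0$. Hence $|v_i+\hat t_iv_{i+1}|\le|p_i|/\mu$ for some $\hat t_i\in[0,\bar t\,]$. The same conclusion holds by symmetry if $(D^Tw)_i<0$, and with $\hat t_i=s_i$ if $(D^Tw)_i=0$.

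The linear maps $v\mapsto(v_i+\hat t_iv_{i+1})_{i\in V}$ form a compact family. Since $N$ is odd, their determinants are $1+\prod_i\hat t_i\ge1$. Their inverses are therefore uniformly bounded, which proves stability. By Corollary~\ref{cor}, Algorithm~1 converges linearly whenever such a game has a GNE.

For instance, take $N=3$, $J_i=\frac12x_i^2+3x_ix_{i+1}-4x_i$, and the private constraints $x_i+5x_{i+1}\le b_0$. The GNE is $x_i^*=\min\{1,b_0/6\}$. The Jacobian of $F$ has eigenvalues $1+3e^{\pm2\pi\mathrm i/3}$, with real part $-1/2$. So the game is not monotone, and for $b_0>6$ its equilibrium is unstable under gradient play, even with full information. The feasible sets move with Lipschitz constant $5$, whereas the condition of \cite{ns} requires a constant below $1$.

\section{Conclusions}

For smooth games with private linear constraints, under Assumptions~\ref{graph} and~\ref{exist}, Lipschitz stability of the equilibrium suffices for distributed linear convergence. The players need only their own data and their neighbors' messages. A two-loop variant handles the limiting case of Assumption~\ref{split}, in which equilibria may be non-unique.

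The results have limits. The parameters depend on global constants, including Hoffman constants and the bound $R$. The constraints are guaranteed only in the limit, and no rate is proved for Algorithm~2. We do not claim a rate for Algorithm~1 that is polynomial in the size of the data. Nonlinear constraints and directed graphs are not treated.

\end{document}
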